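\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\ee}{\mathrm e}

\title{Smooth Low-Rank Tensor Completion from a\\ Randomly Perturbed Curve of Fixed Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a tensor whose entries are an $\alpha$-H\"older function of $N$ periodic scalar covariates and are observed, with noise, only along a curve in covariate space. The multilinear ranks are known, and the nonzero singular values of the unfoldings are bounded below. We start from any piecewise $C^2$ curve along which all covariates move and which covers the domain at a fixed coarse scale. We then add a small random multiscale perturbation of any prescribed finite smoothness. If the curve is longer than a constant that does not depend on the sample size $m$, then with high probability it determines every such tensor, stably in $L^2$. A linearized least squares method completes the tensor on the whole $N$-dimensional domain at the minimax rate $m^{-\alpha/(2\alpha+1)}$. The perturbation cannot be omitted: on a straight segment of any fixed length, no estimator improves on $m^{-\alpha/(2\alpha+2)}$. The main step is a mixing inequality for random curves that holds at all frequencies at once. It also gives a probabilistic construction of monotone expanders of bounded degree.
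\end{abstract}

\noindent\textbf{Keywords:} Tensor completion, side information, extrapolation, minimax rates, monotone expanders

\section{Introduction}

Low-rank factorizations are the standard tool for filling in multiway data \cite{KB}. Often each index comes with a covariate, such as a location, a time of day or the phase of a cycle, and entries with close covariates are close. Smoothing methods use this to borrow information from observed neighbors \cite{Dai}.

Tarzanagh and Michailidis \cite{TM} combined such smoothing with their double core tensor (DCOT) factorization. For $\alpha$-H\"older entries and $m$ observations they state the rate $m^{-\alpha/(2\alpha+1)}$, up to a logarithm, for tensors of every order $N$. This is the rate for a function of \emph{one} variable. It comes from their Assumption~5, under which an observed covariate tuple falls within distance $h$ of the target tuple with probability at least of order $h$. By the Vitali covering lemma, the targets with this property form a set of Hausdorff dimension at most one. For continuous covariates, the guarantee therefore describes data concentrated on a curve, and predictions made on that curve. Its proof does not use the low-rank structure to reach other entries.

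Data on curves are natural. Covariates that evolve continuously in time trace a curve, and sampling more often adds no new part of the domain. The purpose of completion, however, is to predict the combinations that were \emph{not} visited. This raises the question that we study:
\begin{quote}
\emph{Can a smooth low-rank tensor be completed everywhere, at the one-dimensional rate, from observations on one curve whose length stays fixed as the sample grows?}
\end{quote}
Almost every target is at a positive distance from such a curve, so smoothing alone is inconsistent. The usual theory of completion does not apply either. At resolution $1/I$ the curve meets only $O(I)$ of the $I^N$ cells, these cells lie along a bounded number of monotone staircases, and the same curve has to work for every $I$.

The difficulty is visible for $N=2$ and rank one. A perturbation of the constant function has the form $f(y_1)-g(y_2)$ to first order. For stable recovery, its norm on the curve must control its norm on the square. Taking indicator functions shows that finitely many monotone maps of an interval, the pieces of the curve, must expand all measurable sets of small measure. Such families are called \emph{monotone expanders}. Their existence is a theorem of Bourgain and Yehudayoff \cite{BY}, proved through product growth in $\mathrm{SL}_2(\R)$.

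We show that a small random perturbation of the curve suffices. Our \emph{main contributions} are as follows.
\begin{itemize}
\item[I.] A mixing inequality for randomly perturbed curves along which all covariates move (Theorem~\ref{thm:mix}). For a curve of duration $T$, the error is $O(T^{-1/2}\log^{5/2}T)$ against arbitrary $L^2$ functions of two covariates.
\item[II.] Stable identifiability and the rate $m^{-\alpha/(2\alpha+1)}$ on the whole domain, with no logarithmic loss (Theorems~\ref{thm:rip} and~\ref{thm:rate}). These hold for every order, rank and smoothness. They require periodic scalar covariates, known ranks, a lower bound on the nonzero singular values, and a perturbed curve that covers the domain coarsely and is long enough in terms of these quantities.
\item[III.] Lower bounds showing that this rate is optimal and that it is unattainable on a straight segment (Theorem~\ref{thm:lower}).
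\item[IV.] As a by-product, monotone expanders of degree $d$ in which small sets grow by a factor of order $d/\log^5d$ (Corollary~\ref{cor:exp}).
\end{itemize}

\subsection{Related Literature}

One-dimensional rates are known for additive models whose design density is bounded away from zero \cite{Stone}, and for nonparametric low-rank tensor models under full-dimensional designs \cite{Suzuki}. Noisy tensor completion \cite{XYZ} and completion with side information \cite{YX,LN} are usually analyzed under uniform sampling. Fiber sampling \cite{Cross,Deli} does use one-dimensional sets, but it needs $N-1$ covariates to be held exactly fixed while the last one varies. In our designs all covariates move.

Extrapolation beyond the support has been studied for additive models \cite{DM}, for bilinear models with a missing block \cite{SGZ}, and for covariances observed on a band \cite{DP}. Sampling along trajectories has been studied for bandlimited fields \cite{UV}, where the required path density grows with the bandwidth. The link between expansion and completion is due to \cite{HSS,BJ}, and to \cite{HZ} for tensors. Those works take a finite expander as given, whereas we have to show that a smooth curve is one at every resolution. Our lower bound for straight lines uses small divisors, as in boxcar deconvolution \cite{JR}.

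Dvir and Wigderson \cite{DW} and Bourgain and Yehudayoff \cite{BY} point out that the usual probabilistic argument does not produce monotone expanders. We know of no earlier probabilistic construction of bounded degree. The explicit construction of \cite{BY} was amplified in \cite{JMRW} to second eigenvalue $\lambda$ at degree $\lambda^{-2-o(1)}$. Our proof builds on the analysis of random signings of locally sparse graphs by Bilu and Linial \cite{BL}; random shifts as lifts of a graph are studied in \cite{ACKM}. What we add is to treat each frequency band with its own scale of the perturbation, and to derive local sparsity from the coarser scales.

Section~\ref{sec:model} introduces the model, Section~\ref{sec:alg} the estimator, and Section~\ref{sec:main} the results. Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\medskip\noindent\textbf{Notation.} We write $\TT=\R/\Z$ and $\ee(x)=\exp(2\pi\sqrt{-1}\,x)$. The $L^2$ norms for Lebesgue measure and for a measure $\pi$ are $\|\cdot\|_2$ and $\|\cdot\|_\pi$. The H\"older norm $\|\cdot\|_{C^\alpha}$ bounds all derivatives of order less than $\alpha$, and the H\"older constants of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones. We put $\alpha_0=\min\{\alpha,1/2\}$.

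\section{A Smooth Tucker Model Observed along a Curve}\label{sec:model}

Let $N\ge2$. When the factors of a DCOT model are functions of the covariates, the entry at $y\in\TT^N$ is
\begin{equation}\label{eq:tucker}
z(y)=\sum_{r_1=1}^{R_1}\cdots\sum_{r_N=1}^{R_N}\cS_{r_1\cdots r_N}\,u_{1,r_1}(y_1)\cdots u_{N,r_N}(y_N),\qquad \cS=\mathcal G+\mathcal H .
\end{equation}
Prediction depends on the two cores only through their sum, which we leave unrestricted. The unfolding $z_{(n)}:L^2(\TT^{N-1})\to L^2(\TT)$ integrates against $z$ in all variables except $y_n$.

\begin{definition}[Smooth Tucker class]
For $\alpha,L,\kappa>0$ and ranks $R_1,\dots,R_N\geq1$, the class $\cZ=\cZ(L,\kappa)$ consists of the real functions $z$ with $\|z\|_{C^\alpha}\le L$ such that each $z_{(n)}$ has rank $R_n$ and its $R_n$-th singular value is at least $\kappa$.
\end{definition}

Given an integer $T\ge3$ and a curve $\gamma:[0,T)\to\TT^N$, we observe
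\begin{equation}\label{eq:obs}
Y_i=\gamma(t_i),\qquad x_i=z^*(Y_i)+\epsilon_i,\qquad i=1,\dots,m .
\end{equation}
Here $z^*\in\cZ$, the $t_i$ are uniform on $[0,T)$, the $\epsilon_i$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all are independent. We denote the law of $Y_i$ by $\mu$.

Some condition like $\kappa>0$ is necessary. If only upper bounds on the ranks were given, a smooth rank-one bump supported off the curve could not be told apart from zero.

\subsection{Randomly Perturbed Curves}

Fix an integer $\beta\ge3$ and a smooth $\psi:\R\to[0,1]$ that equals $1$ on $[0,1]$ and has support in $(-\frac12,\frac32)$.

\begin{definition}[Perturbed curve]
Let $\xi_{n,j,b}$ be independent and uniform on $[-1,1]$. The perturbation of size $\eta>0$ of a base curve $\gamma^0:[0,T)\to\R^N$ is $\gamma=\gamma^0+\eta\zeta \bmod 1$, where
\begin{equation}\label{eq:zeta}
\zeta_n(t)=\sum_{j\ge0}\sum_{b\in\Z}2^{-\beta j}\,\xi_{n,j,b}\,\psi(2^jt-b).
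\end{equation}
\end{definition}

The derivatives of $\zeta$ up to order $\beta-1$ are bounded by a deterministic constant. The perturbation is drawn once, and all observations lie exactly on the resulting curve. We call the restrictions of $\gamma$ to the intervals $[\ell,\ell+1)$, $0\le\ell<T$, its \emph{arcs}.

\begin{assumption}\label{as:curve}
There are an integer $\Lambda\ge2$ and a number $c_0>0$ with the following properties.
\begin{itemize}
\item[(i)] On each interval $[\ell,\ell+1)$ the base curve is $C^2$, with $2/\Lambda\le|\dot\gamma^0_n|\le\Lambda/2$ and $|\ddot\gamma^0_n|\le\Lambda/2$ for all $n$. The size $\eta\le1/5$ is small enough that, for all values of the coefficients in \eqref{eq:zeta},
\begin{equation}\label{eq:speed}
1/\Lambda\le|\dot\gamma_n|\le\Lambda,\qquad|\ddot\gamma_n|\le\Lambda\qquad\text{on every arc.}
\end{equation}
\item[(ii)] The base curve, taken modulo $1$, spends time at least $c_0T$ in every cube of side $\eta$.
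\end{itemize}
\end{assumption}

We call $N,\Lambda,\beta,\psi,\eta,c_0$ the \emph{design constants}, and $\alpha,L,\kappa,\sigma,R_1,\dots,R_N$ the \emph{model constants}. The letters $c$ and $C$ denote positive numbers that depend only on these, and never on $T$ or $m$.

Let $\bar\mu=\E\mu$ be the average of the design over the perturbation. It has a density $\bar p$ with
\begin{equation}\label{eq:pbar}
p_0:=c_0(10\eta)^{-N}\le\bar p\le(2\eta)^{-N}=:p_1 .
\end{equation}
Indeed, $\zeta_n(t)=\xi+s\xi'+\rho$ with independent terms, where $\xi,\xi'$ are uniform on $[-1,1]$, $s\in[0,1]$ and $|\rho|\le2/7$. Its density vanishes outside $(-\frac52,\frac52)$ and is at most $1/2$. Restricting to $|\xi'|\le1/5$ shows that it is at least $1/10$ on $[-\frac12,\frac12]$. Averaging over $t$ and using (ii) gives \eqref{eq:pbar}.

\subsection{Examples}

\emph{One trajectory.} Let $\gamma^0(t)=y^0+t\omega$, where $\omega_1,\dots,\omega_N$ are rationally independent. This describes $N$ cycles that run at different speeds. By Weyl's equidistribution theorem, Assumption~\ref{as:curve} holds for every small $\eta$ and all large $T$, with $c_0=\eta^N/2$.

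\emph{Several sessions.} The base curve may jump at integer times. The design can thus consist of $T$ unrelated short trajectories, in each of which every covariate rises or falls.

\section{A Linearized Least Squares Method}\label{sec:alg}

The estimator smooths the data once, at a constant bandwidth $h$. It then refines the factors by least squares steps in which the Tucker map is linearized at the smoothed tensor. It uses the pairs $(Y_i,x_i)$ and does not need to know the curve.

Let $K=\max\{\lceil m^{1/(2\alpha+1)}\rceil,R_1,\dots,R_N\}$, and let $\mathcal P$ be the real trigonometric polynomials of degree at most $2K$. Let $V$ be convolution, in each variable, with the de la Vall\'ee Poussin kernel. This kernel lies in $\mathcal P$, has $L^1$ norm at most $3$, and reproduces polynomials of degree at most $K$.

\begin{algorithm}\label{alg}
The tuning parameters are $\delta\in(0,1)$ and $h$, where $1/h$ is an integer. Split the sample into two halves.
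\begin{enumerate}
\item \emph{Smooth.} Average the responses of the first half within each cube of the grid of side $h$, giving empty cubes the value zero. Apply $V$ and call the result $z^0$.
\item \emph{Factorize.} Let $u_n^0\in\mathcal P^{R_n}$ collect $R_n$ leading orthonormal left singular functions of $z^0_{(n)}$. Let $\cS^0$ hold the inner products of $z^0$ with their tensor products.
\item \emph{Linearize.} Let $\mathcal V$ be the space of increments $v=(\dot\cS,\dot u_1,\dots,\dot u_N)$ in which the components of $\dot u_n\in\mathcal P^{R_n}$ are orthogonal to those of $u_n^0$. Let $Z(v)$ be the function \eqref{eq:tucker} with core $\cS^0+\dot\cS$ and factors $u^0_n+\dot u_n$. Let $J$ be the derivative of $Z$ at $0$.
\item \emph{Constrain.} Let $\mathcal C\subset\mathcal V$ be the polytope on which the entries of $\dot\cS$, and the components of each $\dot u_n$ at $16K$ equally spaced points, lie in $[-\delta,\delta]$.
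\item \emph{Iterate.} Starting from $v^0=0$, take $S=\lceil\log_2m\rceil$ steps
\[
v^{s+1}\in\arg\min_{v\in\mathcal C}\sum_{i\in\text{second half}}\big(x_i-Z(v^s)(Y_i)-J(v-v^s)(Y_i)\big)^2 .
\]
Return $\hat z$, the function $Z(v^S)$ truncated to $[-L,L]$.
\end{enumerate}
\end{algorithm}

The work consists of $N$ singular value decompositions of size polynomial in $m$, and $S$ convex quadratic programs with $O(K)$ variables and constraints.

\section{Consistency on the Whole Domain}\label{sec:main}

The measures $\mu$ and $\bar\mu$ are mutually singular. Our first result says that they nevertheless almost agree on products of two arbitrary functions of single covariates.

\begin{theorem}[Mixing at all frequencies]\label{thm:mix}
Suppose Assumption~\ref{as:curve}(i) holds. There is an event $\mathcal E$, depending only on the perturbation and of probability at least $1-T^{-2}$, on which
\begin{equation}\label{eq:mix}
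\Big|\int f(y_n)\,g(y_{n'})\,\ee(\nu\cdot y)\,d(\mu-\bar\mu)(y)\Big|\le C\,\frac{\log^{5/2}T}{\sqrt T}\,\|f\|_2\|g\|_2
\end{equation}
for all modes $n,n'$, possibly equal, all $f,g\in L^2(\TT)$, and all $\nu\in\Z^N$ with $\|\nu\|_\infty\le T$. The constant depends only on the design constants.
\end{theorem}

Matrix concentration gives a bound of order $\sqrt{\log (KT)/T}$ for $f$ and $g$ of degree $K$. That bound would force the curve to grow with the resolution. The content of Theorem~\ref{thm:mix} is that $K$ disappears.

\begin{theorem}[Stable identifiability]\label{thm:rip}
Suppose Assumption~\ref{as:curve} holds. There is $T_0$, depending only on the design and model constants, such that if $T\ge T_0$, then on $\mathcal E$
\[
\frac{p_0}2\,\|z-z'\|_2^2\le\frac1T\int_0^T\big(z(\gamma(t))-z'(\gamma(t))\big)^2dt\le2p_1\|z-z'\|_2^2\qquad\text{for all }z,z'\in\cZ .
\]
In particular, two members of $\cZ$ that agree on the curve agree on $\TT^N$.
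\end{theorem}

\begin{theorem}[Convergence rate]\label{thm:rate}
Suppose Assumption~\ref{as:curve} holds. There are $T_0,h,\delta,C$, depending only on the design and model constants, with the following property. Let $T\ge T_0$ and fix any curve in $\mathcal E$. Let $\pi$ be any probability measure on $\TT^N$ whose one-dimensional marginals have densities at most $B$. Then, for every $m\geq2$, Algorithm~\ref{alg} satisfies
\[
\sup_{z^*\in\cZ}\E\|\hat z-z^*\|_\pi^2\le CB\,m^{-2\alpha/(2\alpha+1)} .
\]
\end{theorem}

Lebesgue measure has $B=1$. The measure $\pi$ may also be carried by a different curve, so a model fitted on one trajectory predicts along another at the same rate.

\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose $\cZ(L/2,2\kappa)$ is not empty. Let $\mathcal R_m(\gamma)=\inf_{\hat z}\sup_{z^*\in\cZ}\E\|\hat z-z^*\|_2^2$ be the minimax risk in model \eqref{eq:obs}, and let $\gamma$ be any curve satisfying \eqref{eq:speed}.
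\begin{itemize}
\item[(i)] $\mathcal R_m(\gamma)\ge c\,m^{-2\alpha/(2\alpha+1)}$.
\item[(ii)] If $\gamma(t)=y^0+t\omega \bmod 1$, then $\mathcal R_m(\gamma)\ge c\,(mT^2)^{-2\alpha/(2\alpha+2)}$.
\end{itemize}
\end{theorem}

\begin{remark}
Take a line with rationally independent speeds, and a class as in Theorem~\ref{thm:lower}. For $\eta=0$ the root mean square error is at least of order $m^{-\alpha/(2\alpha+2)}$, whatever the fixed value of $T$. For every sufficiently small $\eta>0$, the Borel--Cantelli lemma shows that almost surely the minimax rate is $m^{-\alpha/(2\alpha+1)}$ for all large $T$. Thus the rate is not determined by how evenly the curve fills the domain.
\end{remark}

The next statement concerns the entries that the curve reveals in an $I\times I$ matrix.

\begin{corollary}[Monotone expanders]\label{cor:exp}
There are absolute constants $c,d_0>0$ with the following property. For all integers $d\ge d_0$ and $I\ge1$ there are at most $d$ strictly increasing partial maps of $\{1,\dots,I\}$ to itself such that the union $\Gamma(A)$ of the images of any set $A$ satisfies
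\[
|\Gamma(A)|\ge\min\Big\{\frac{3I}4,\ \frac{c\,d}{\log^5d}\,|A|\Big\}.
\]
\end{corollary}

\section{Conclusion}\label{sec:conc}

For well-conditioned smooth tensors of known multilinear rank, the one-dimensional rate extends from the observed curve to the whole domain, provided the curve is sufficiently long, coarsely spread and randomly perturbed. Smoothing supplies an initial estimate, and the low-rank structure carries the information off the curve. We have not determined the smallest admissible duration $T_0$. The proof needs random coefficients that decay polynomially across scales, so it does not cover analytic perturbations. Vector covariates and jumps between subgroups are also not treated.

\appendix
\section*{Appendices}

\section{Mixing of the Perturbed Curve}

In this appendix constants depend only on the design constants. By \eqref{eq:speed} and a change of variables,
\begin{equation}\label{eq:arc}
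\int_\ell^{\ell+1}|f(\gamma_n(t))|^2dt\le\Lambda^2\|f\|_2^2 .
\end{equation}
Hence the marginals of $\mu$ and $\bar\mu$ have densities at most $\Lambda^2$.

A \emph{slot} of level $j$ is a time interval $I_{j,b}=[b2^{-j},(b+1)2^{-j})\subset[0,T)$. A \emph{cell} of level $j$ is a half-open dyadic interval of $\TT$ of length $2^{-j}$. The shape of $\psi$ gives two independence properties.
\begin{itemize}
\item[(P1)] Arcs whose indices are congruent modulo $3$ are mutually independent.
\item[(P2)] Fix $n$, $j$ and a parity, and condition on all coefficients except the $\xi_{n,j,b}$ with $b$ of that parity. On each corresponding slot, $\gamma_n=\tilde\gamma_n+\eta2^{-\beta j}\xi_{n,j,b}$. Here $\tilde\gamma_n$ is obtained by setting these coefficients to zero, so it is fixed and satisfies \eqref{eq:speed}. The slots therefore receive independent uniform translations.
\end{itemize}

We first consider two distinct modes, labeled $1$ and $2$. Let $\mathsf G_j$ be the bipartite multigraph whose two sides are copies of the set of cells of level $j$. It has one edge between $Q_1$ and $Q_2$ for each slot of level $j$ that contains a time $t$ with $\gamma_1(t)\in Q_1$ and $\gamma_2(t)\in Q_2$.

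During a slot each coordinate meets at most $\Lambda+1$ cells, so a slot carries at most $(\Lambda+1)^2$ edges. An arc visits a cell at most $\Lambda+1$ times, and each visit meets at most $\Lambda+1$ slots. Thus an arc contributes at most $(\Lambda+1)^3$ edges at any vertex, and all degrees are at most $(\Lambda+1)^3T$.

\begin{lemma}[Local sparsity]\label{lem:sparse}
There are constants $a,c,C$ such that, for each $j\ge C\log^2T$, the following holds with probability at least $1-2^{-c\sqrt j}$. Every set of $s\le4\beta j$ vertices of $\mathsf G_j$ spans at most $as$ edges.
\end{lemma}

\begin{proof}
Put $D=4\beta^2$, $s_*=4\beta Dj$ and $a_0=4D(\Lambda+1)(2\beta+2)$. Call a nonempty vertex set $U$ a \emph{tangle} if each of its vertices is incident to edges inside $U$ from at least $a_0$ different arcs. Replacing the cells of a tangle by their ancestors at a coarser level gives a tangle at that level, because the same times witness the edges.

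\emph{Step 1: tangles grow under refinement.} Let $i$ be a level with $2^i\ge C_1Ts_*^2$, where $C_1$ is a large constant. Let $\mathcal B_i$ be the event that $\mathsf G_{2\beta i}$ has a tangle $U$, with ancestor set $\bar U$ at level $i$, such that
\[
s:=|U|\le s_*\qquad\text{and}\qquad s\le D|\bar U| .
\]
We claim that $\PP(\mathcal B_i)\le2^{1-i}$.

Say that a slot of level $i$ \emph{hits} $U$ if it contains a time at which $\gamma_1$ is in a left cell of $U$ and $\gamma_2$ is in a right cell of $U$. Suppose $\mathcal B_i$ occurs. One side of $\bar U$ has at least $s/(2D)$ cells. For each of them choose a descendant in $U$, and $a_0$ times on different arcs that witness edges inside $U$ at this descendant. A slot of level $i$ lies in one arc and meets at most $\Lambda+1$ cells of level $i$ on that side. It therefore contains at most $\Lambda+1$ of the chosen times. So at least $2q$ slots hit $U$, where $q=(2\beta+2)s$, and $q$ of them have the same parity.

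Now fix a set $U$ of $s$ vertices of level $2\beta i$, and $q$ slots of level $i$ with the same parity. Condition as in (P2) for mode $2$. Within one slot, the times at which $\gamma_1$ lies in a given left cell form an interval of length at most $\Lambda2^{-2\beta i}$. On it, $\tilde\gamma_2$ sweeps an interval of length at most $\Lambda^22^{-2\beta i}$. The translation is uniform on an interval of length $2\eta2^{-\beta i}<1$. It makes the swept interval meet a given right cell with probability at most $C2^{-\beta i}$. Hence the $q$ slots hit $U$ independently, each with probability at most $Cs^22^{-\beta i}$.

There are at most $2^{(2\beta i+1)s}$ sets $U$, and at most $(T2^i)^q$ choices of slots. Since $\beta\ge3$, we have $T2^i\cdot Cs_*^22^{-\beta i}\le2^{-i}$ when $C_1\ge C$. Therefore
\[
\PP(\mathcal B_i)\le\sum_{s\ge1}2^{(2\beta i+1)s}\,2^{-(2\beta+2)is}\le\sum_{s\ge1}2^{-is}\le2^{1-i}.
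\]

\emph{Step 2: iteration.} Let $r$ be the least integer with $D^r>4\beta j$. Then $D^r\le s_*$ and $(2\beta)^r\le\sqrt{s_*}$. Put $i_0=\lfloor j(2\beta)^{-r}\rfloor$ and $i_l=(2\beta)^li_0$ for $0\le l\le r$. We have $i_r\le j$ and $i_0\ge c\sqrt j$. If $j\ge C\log^2T$ with $C$ large, Step~1 applies to all these levels. With probability at least $1-2^{2-i_0}$, none of $\mathcal B_{i_0},\dots,\mathcal B_{i_{r-1}}$ occurs.

On this event, every tangle of level $i_l$ has at least $D^l$ vertices. This is clear for $l=0$. A tangle of level $i_{l+1}$ with fewer than $D^{l+1}$ vertices would have at least $D^l$ ancestors by induction, and would cause $\mathcal B_{i_l}$. Passing to ancestors at level $i_r$, we see that every tangle of $\mathsf G_j$ has more than $4\beta j$ vertices.

A set of at most $4\beta j$ vertices thus contains no tangle. We can delete its vertices one at a time, always choosing one whose remaining edges come from fewer than $a_0$ arcs. This proves the lemma with $a=a_0(\Lambda+1)^3$.
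\end{proof}

The next lemma extends the random signing argument of Bilu and Linial to edges that carry operators. We use their Lemma~3.3 \cite{BL} in the following form. Let $M$ be a real symmetric matrix with zero diagonal whose rows have $\ell_1$ norm at most $d$. Suppose that $0<\theta\le d$ and $|x^\top Mx'|\le\theta\|x\|\|x'\|$ for all $0/1$ vectors $x,x'$ with disjoint supports. Then $\|M\|\le C\theta(1+\log(d/\theta))$, with an absolute constant.

\begin{lemma}[Random signs]\label{lem:sign}
Let $p\ge1$ be an integer, $d\ge3$ and $a\ge1$. Consider a bipartite multigraph with at most $2^p$ vertices and degrees at most $d$, in which every set of $s\le p$ vertices spans at most $as$ edges. Attach a Hilbert space to each vertex. To each edge $e$ attach a contraction $X_e$ from the space of its right end to the space of its left end. Let $X=\sum_e\varepsilon_eX_e$ act between the direct sums, with independent uniform signs $\varepsilon_e$. Then, for every fixed orthogonal projection $P$ of rank at most $2^p$,
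\[
\PP\big(\|XP\|>C\sqrt{ad}\,\log^{3/2}d\big)\le2^{1-p}.
\]
\end{lemma}

\begin{proof}
Let $A$ be the scalar biadjacency matrix with the same signs, and put $\theta=\sqrt{32ad\log d}$. Consider a connected vertex set $U$ with $s_1$ left and $s_2$ right vertices, and let $s=s_1+s_2$. We want
\begin{equation}\label{eq:disc}
\Big|\sum_{e\text{ inside }U}\varepsilon_e\Big|\le\theta\sqrt{s_1s_2}.
\end{equation}
The set spans at most $d\min(s_1,s_2)$ edges. If $s\le p$, it also spans at most $2a\max(s_1,s_2)$ edges, and the geometric mean of the two bounds gives \eqref{eq:disc}. If $s>p$, Hoeffding's inequality shows that \eqref{eq:disc} fails with probability at most $2\exp(-\theta^2s/(4d))\le2d^{-8s}$. Walking around a spanning tree shows that there are at most $2^pd^{2s}$ connected sets of size $s$. So \eqref{eq:disc} holds for all connected sets, except with probability at most $d^{-5p}$.

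By summing over components and using Cauchy--Schwarz, \eqref{eq:disc} then holds for all vertex sets. Apply the quoted lemma to $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, or use $\|A\|\le d$ if $\theta>d$. This gives $\|A\|\le\lambda:=C\sqrt{ad}\log^{3/2}d$, where we take $C\geq1$. Since always $\|A\|\le d$,
\[
\E\|A\|^{2p}\le\lambda^{2p}+d^{2p}d^{-5p}\le2\lambda^{2p}.
\]

Each block of $(X^*X)^p$ is a sum over walks of length $2p$. Each term is a product of signs times a product of contractions, and the product of signs has expectation $0$ or $1$. Hence the norm of each block of $\E(X^*X)^p$ is at most the corresponding entry of $\E(A^\top A)^p$. It follows that
\[
\|\E(X^*X)^p\|\le\|\E(A^\top A)^p\|\le2\lambda^{2p}.
\]
For a unit vector $x$ in the range of $P$, Jensen's inequality gives
\[
\langle x,X^*Xx\rangle^p\le\langle x,(X^*X)^px\rangle\le\operatorname{tr}\big(P(X^*X)^pP\big).
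\]
Therefore $\E\|XP\|^{2p}\le2^{p+1}\lambda^{2p}$. Markov's inequality at the level $2\lambda$ completes the proof.
\end{proof}

Fix $\nu$. The factors $\ee(\nu_1y_1)$ and $\ee(\nu_2y_2)$ can be absorbed in $f$ and $g$. So we study the bilinear form
\[
\mathcal Q(f,g)=\int_0^Tw(t)f(\gamma_1(t))g(\gamma_2(t))\,dt,\qquad w(t)=\ee\Big(\sum_{n\ge3}\nu_n\gamma_n(t)\Big).
\]
Its norm is at most $\Lambda^2T$ by \eqref{eq:arc}. Let $\Delta_0$ be the projection of $L^2(\TT)$ on the frequencies $|l|\le1$. For $k\ge1$, let $\Delta_k$ be the projection on $2^k\le|l|<2^{k+1}$.

\begin{lemma}[One high frequency band]\label{lem:band}
If $k\ge C\log^2T$, then $\|\E\mathcal Q(\cdot,\Delta_k\cdot)\|\le2$ and
\[
\PP\big(\|\mathcal Q(\cdot,\Delta_k\cdot)\|>C\sqrt T\log^{3/2}T\big)\le CT2^{-c\sqrt k}.
\]
\end{lemma}

\begin{proof}
Let $j=\lfloor k/(2\beta)\rfloor$, and let $\mathcal Q_b$ be the part of $\mathcal Q(\cdot,\Delta_k\cdot)$ that comes from the slot $I_{j,b}$. We treat each parity of $b$ separately, and all sums below run over one parity. Let $\E'$ be the conditional expectation in (P2) for mode $2$. Under it the $\mathcal Q_b$ are independent.

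The translations are uniform on $[-\tau,\tau]$, where $\tau=\eta2^{-\beta j}\ge\eta2^{-k/2}$. Averaging over them multiplies the $l$-th Fourier coefficient of $g$ by $\sin(2\pi l\tau)/(2\pi l\tau)$. On the range of $\Delta_k$ this factor is at most $2^{-k/2}/\eta$ in modulus. Applying \eqref{eq:arc} to $\gamma_1$ and $\tilde\gamma_2$, we obtain
\begin{equation}\label{eq:mean}
\Big\|\E'\sum_b\mathcal Q_b\Big\|\le\Lambda^2T2^{-k/2}/\eta\le1 .
\end{equation}
This proves the first assertion.

Let $\varepsilon_b$ be independent uniform signs, independent of the curve. Fix a curve for which the conclusion of Lemma~\ref{lem:sparse} holds at level $j$. Split the integral over each slot according to the pair of cells that contains $(\gamma_1,\gamma_2)$, and number these parts from $1$ to at most $(\Lambda+1)^2$. Each part corresponds to an edge of $\mathsf G_j$. It defines an operator of norm at most $\Lambda^2$ from $L^2(Q_2)$ to $L^2(Q_1)$.

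The parts with a given number form a subgraph with at most one edge per slot, so its edges have independent signs. Apply Lemma~\ref{lem:sign} to each such subgraph, with $P=\Delta_k$, $d=(\Lambda+1)^3T$ and $p=k+1\le4\beta j$. Together with Lemma~\ref{lem:sparse}, this gives
\[
\PP\Big(2\Big\|\sum_b\varepsilon_b\mathcal Q_b\Big\|>\lambda\Big)\le2^{-c\sqrt j}+(\Lambda+1)^22^{-k},\qquad\lambda=C\sqrt T\log^{3/2}T .
\]
The function $\Phi(x)=(x-\lambda)_+$ is convex and nondecreasing. Symmetrization under $\E'$, and the bound $\|\sum_b\varepsilon_b\mathcal Q_b\|\le\Lambda^2T$, yield
\[
\E\,\Phi\Big(\Big\|\sum_b(\mathcal Q_b-\E'\mathcal Q_b)\Big\|\Big)\le\E\,\Phi\Big(2\Big\|\sum_b\varepsilon_b\mathcal Q_b\Big\|\Big)\le CT2^{-c\sqrt k}.
\]
By Markov's inequality and \eqref{eq:mean}, the same quantity bounds $\PP(\|\sum_b\mathcal Q_b\|>\lambda+2)$. Adding the two parities completes the proof.
\end{proof}

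\subsection*{Proof of Theorem~\ref{thm:mix}}

\emph{Distinct modes.} We have to bound $\|\mathcal Q-\E\mathcal Q\|/T$. Put $\lambda=C\sqrt T\log^{3/2}T$ and $k_0=\lceil C_2\log^2T\rceil$. Sum the failure probabilities of Lemma~\ref{lem:band} over $k>k_0$, over ordered pairs of modes, and over the $(2T+1)^N$ values of $\nu$. For $C_2$ large the total is at most $T^{-3}$. Outside this event, every block
\[
(\mathcal Q-\E\mathcal Q)(\Delta_k\cdot,\Delta_{k'}\cdot)
\]
with $\max(k,k')>k_0$ has norm at most $\lambda$.

The bands up to $k_0$ span a space of dimension at most $2^{k_0+2}$. On it, $\mathcal Q-\E\mathcal Q$ is a sum of $T$ centered matrices of norm at most $2\Lambda^2$, one for each arc. By (P1) they form three families of independent matrices. The matrix Bernstein inequality \cite[Theorem~1.6]{Tropp} shows that the norm of the sum exceeds $x$ with probability at most $C2^{k_0}\exp(-cx^2/(T+x))$. Take $x$ to be a large multiple of $\sqrt T\log T$. Outside a further event of probability $T^{-3}$, the remaining blocks then also have norm at most $\lambda$, for all pairs of modes and all $\nu$.

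Blocks far from the diagonal are small for every curve. Let $k>k'$, and let $f$ and $g$ be unit vectors in the ranges of $\Delta_k$ and $\Delta_{k'}$. Let $F$ be the periodic antiderivative of $f$ with mean zero. Parseval's identity and Cauchy--Schwarz give
\[
\|F\|_2\le2^{-k},\qquad\|F\|_\infty\le C2^{-k/2},\qquad\|g'\|_2\le C2^{k'},\qquad\|g\|_\infty\le C2^{k'/2}.
\]
Write $f(\gamma_1)=\dot\gamma_1^{-1}\frac{d}{dt}F(\gamma_1)$ and integrate by parts on one arc. The boundary terms are at most $C2^{(k'-k)/2}$. By \eqref{eq:speed}, \eqref{eq:arc} and $|\dot w|\le CT$, the remaining integral is at most $C2^{-k}(T+2^{k'})$. We sum over arcs and argue symmetrically for $k'>k$. The $(k,k')$ block of $\mathcal Q$, and hence of $\E\mathcal Q$, has norm at most $CT^22^{-|k-k'|/2}$. Schur's test now gives
\[
\|\mathcal Q-\E\mathcal Q\|\le\sum_{r\in\Z}\min\{\lambda,\ CT^22^{-|r|/2}\}\le C\sqrt T\log^{5/2}T .
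\]

\emph{Equal modes.} Here $T\int f(y_n)g(y_n)\ee(\nu\cdot y)\,d\mu=\int_\TT fg\,q$, where $q=\sum_\ell q_\ell$ and
\[
q_\ell(y)=\sum_{t\in[\ell,\ell+1):\ \gamma_n(t)=y}\frac{\ee(\nu\cdot\gamma(t))}{|\dot\gamma_n(t)|}.
\]
We have $|q_\ell|\le C$. Moreover, $q_\ell$ is $CT$-Lipschitz on any interval that avoids the $n$-th coordinates of the two ends of the arc. These coordinates have bounded densities. So the oscillation of $q_\ell$ on a fixed interval of length $T^{-2}$ has expectation at most $C/T$.

Divide $\TT$ into $T^2$ such intervals. Within each family in (P1), apply Hoeffding's inequality to the values of the $q_\ell$ at the midpoints, and also to their oscillations. With probability at least $1-T^{-3}$ we get $\|q-\E q\|_\infty\le C\sqrt{T\log T}$ for all $n$ and $\nu$. Since $\|fg\|_1\le\|f\|_2\|g\|_2$, this gives \eqref{eq:mix}. The total failure probability is at most $3T^{-3}\le T^{-2}$. \qed

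\section{Identifiability and Convergence of Algorithm~\ref{alg}}

Throughout this appendix the curve belongs to $\mathcal E$.

\begin{lemma}\label{lem:weights}
Let $F(y)=\sum_{r=1}^{s}f_r(y_{n_r})W_r(y)$ with real $f_r$ and $W_r$, where $\|f_r\|_2\le\rho$ and $\|W_r\|_{C^\alpha}\le1$. Then
\[
\big|\|F\|_\mu^2-\|F\|_{\bar\mu}^2\big|\le Cs^2\rho^2\,T^{-\alpha_0/(2N)} .
\]
\end{lemma}

\begin{proof}
The square $F^2$ has $s^2$ terms $f(y_n)g(y_{n'})W(y)$ with $\|W\|_{C^\alpha}\le C$. Let $W_M$ be the Fej\'er mean of $W$ of degree less than $M=\lceil T^{1/(2N)}\rceil$ in each variable. Then $\|W-W_M\|_\infty\le CM^{-\alpha_0}$. By Parseval's identity, the Fourier coefficients of $W_M$ have absolute sum at most $CM^{N/2}$. Use \eqref{eq:arc} for $W-W_M$, and \eqref{eq:mix} for each Fourier term of $W_M$. Each of the $s^2$ terms contributes at most
\[
C\rho^2\big(M^{-\alpha_0}+M^{N/2}T^{-1/2}\log^{5/2}T\big)\le C\rho^2T^{-\alpha_0/(2N)} .\qedhere
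\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:rip}}

Write $z$ and $z'$ in the form \eqref{eq:tucker}, with their orthonormal singular functions $u_{n,r}$ and $u'_{n,r}$ as factors. The entries of both cores are at most $L$ in modulus. We have $u'_{n,r}=s^{-1}z'_{(n)}\phi$ with $s\ge\kappa$ and $\|\phi\|_2=1$. Hence $\|u'_{n,r}\|_{C^\alpha}\le L/\kappa$, and likewise for $u_{n,r}$.

Let $P_n$ be the orthogonal projection on the range of $z_{(n)}$, acting in the variable $y_n$. Put $\rho=\|z-z'\|_2$. Since $(I-P_n)z_{(n)}=0$,
\[
\|(I-P_n)u'_{n,r}\|_2=s^{-1}\|(I-P_n)(z'-z)_{(n)}\phi\|_2\le\rho/\kappa .
\]
Now use the identity
\[
z'-z=P_1\cdots P_N(z'-z)+\sum_{n=1}^NP_1\cdots P_{n-1}(I-P_n)z' .
\]
The first term is a combination of products of the $u_{n,r}$, with coefficients at most $\rho$ in modulus. We regard these coefficients as constant functions. The $n$-th term of the sum is a sum of functions $(I-P_n)u'_{n,r}$, each multiplied by a core entry and by factors $P_lu'_{l,r_l}$ or $u'_{l,r_l}$. These multipliers have bounded $C^\alpha$ norm. Lemma~\ref{lem:weights} gives
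\[
\big|\|z-z'\|_\mu^2-\|z-z'\|_{\bar\mu}^2\big|\le C\rho^2T^{-\alpha_0/(2N)}.
\]
For $T\geq T_0$ the right side is at most $p_0\rho^2/2$. The claim follows from \eqref{eq:pbar}. \qed

\subsection*{Proof of Theorem~\ref{thm:rate}}

We choose first $\delta$, then $h$, and then $T_0$. In Steps 1--3 the constants $c$ and $C$ do not depend on these choices. Because $|\hat z-z^*|\le2L$, we may assume that $m$ is large and discard events of probability $O(1/m)$.

Put $\bar z=Vz^*$. Since $V$ acts mode by mode, $\bar z_{(n)}$ has rank at most $R_n$. Also $\|\bar z\|_{C^\alpha}\le3^NL$. Jackson's theorem, applied in one variable at a time, gives $\|\bar z-z^*\|_\infty\le CK^{-\alpha}$.

\emph{Step 1: the initial estimate.} Put $\varepsilon=h^{\alpha_0}$. Apply Lemma~\ref{lem:weights} and \eqref{eq:pbar} to a smooth bump inside each grid cube. For $T\ge T_0$, every cube has $\mu$-measure at least a positive number that depends only on $h$ and the design constants. By Chebyshev's inequality, outside an event of probability $O(1/m)$, the cube averages are uniformly within $C\varepsilon$ of $z^*$. Hence
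\[
\|z^0-\bar z\|_\infty\le C\varepsilon,\qquad\|\bar z-z^*\|_\infty\le\varepsilon .
\]
For small $\varepsilon$, the $R_n$ leading singular values of $z^0_{(n)}$ are therefore at least $\kappa/2$.

Write $u^0_{n,r}=s^{-1}z^0_{(n)}\phi$ with $\|\phi\|_2=1$, and set $\tilde u_{n,r}=s^{-1}\bar z_{(n)}\phi\in\mathcal P$. Then $\|\tilde u_{n,r}-u^0_{n,r}\|_\infty\le C\varepsilon$ and $\|\tilde u_{n,r}\|_{C^\alpha}\le C$. The matrix $M_n=\int\tilde u_n(u_n^0)^\top$ is within $C\varepsilon$ of the identity. Put $\bar u_n=M_n^{-1}\tilde u_n$, so that
\[
\int\bar u_n(u_n^0)^\top=I,\qquad\|\bar u_n-u^0_n\|_\infty\le C\varepsilon,\qquad\|\bar u_n\|_{C^\alpha}\le C .
\]
The components of $\bar u_n$ are linearly independent and lie in the range of $\bar z_{(n)}$, so they form a basis of it. The core $\bar\cS$ of $\bar z$ in these bases consists of the inner products of $\bar z$ with the tensor products of the $u^0_{n,r}$. It is within $C\varepsilon$ of $\cS^0$. If $\varepsilon$ is a small enough multiple of $\delta$, we conclude that
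\[
\bar z=Z(\bar v)\quad\text{for some }\bar v\in\mathcal C .
\]
The components of each $\bar u_n$ are orthonormal up to $C\varepsilon$. So the $R_n$ singular values of the mode-$n$ unfolding of $\cS^0$ are at least $\kappa-C\varepsilon\ge\kappa/2$.

\emph{Step 2: the linearization is stable on the sample.} For $v\in\mathcal V$ define, with Euclidean norms,
\[
|v|(y)=|\dot\cS|+\sum_n|\dot u_n(y_n)|,\qquad\|v\|^2=|\dot\cS|^2+\sum_n\|\dot u_n\|_2^2 .
\]
By Bernstein's inequality for trigonometric polynomials, the grid constraints bound the components of $\dot u_n$ by $2\delta$ everywhere when $v\in\mathcal C$. The value $Z(v)(y)$ is a fixed polynomial in the core and the values of the factors at $y$, and these are bounded on $\mathcal C$. Hence the derivative $J_{v'}$ of $Z$ at any $v'\in\mathcal C$ satisfies, pointwise,
\begin{equation}\label{eq:jac}
|(J_{v'}-J)v|\le C\delta\,|v|\qquad(v\in\mathcal V).
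\end{equation}
Integrating along a segment gives
\begin{equation}\label{eq:rem}
|Z(v)-Z(v')-J(v-v')|\le C\delta\,|v-v'|\qquad(v,v'\in\mathcal C).
\end{equation}

The function $Jv$ has $N+1$ terms, one for the core and one for each mode. They are mutually orthogonal for Lebesgue measure, by the definition of $\mathcal V$. Thus $\|Jv\|_2\ge\min\{1,\kappa/2\}\|v\|$.

The function $J_{\bar v}v$ has the form treated in Lemma~\ref{lem:weights}, with $\rho\le C\|v\|$, because the $\bar u_n$ have bounded $C^\alpha$ norm. Therefore
\[
\|J_{\bar v}v\|_\mu^2\ge p_0\|J_{\bar v}v\|_2^2-CT^{-\alpha_0/(2N)}\|v\|^2 .
\]
By \eqref{eq:jac} and \eqref{eq:arc}, replacing $J_{\bar v}$ by $J$ changes either norm by at most $C\delta\|v\|$. For small $\delta$ and large $T_0$ we get $\|Jv\|_\mu\ge c\|v\|$.

Condition on the first half of the sample, and let $\|\cdot\|_m$ be the empirical $L^2$ norm on the second half. The space $\mathcal V$ has dimension at most $CK$. The quadratic forms $v\mapsto(Jv)(Y_i)^2$ and $v\mapsto|\dot u_n(Y_{i,n})|^2$ are bounded by $CK\|v\|^2$. The mean of the first is at least $c\|v\|^2$, and the mean of the second is at most $\Lambda^2\|v\|^2$. The matrix Chernoff inequalities \cite[Theorem~1.1]{Tropp} show that, outside an event of probability $CK\exp(-cm/K)=O(1/m)$,
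\begin{equation}\label{eq:emp}
\|Jv\|_m\ge c\|v\|,\qquad\big\|\,|v|\,\big\|_m\le C\|v\|\qquad(v\in\mathcal V).
\end{equation}

\emph{Step 3: contraction.} Identify functions with their values on the second half of the sample. Then $Jv^{s+1}$ is the projection on the convex set $J\mathcal C$ of
\[
x-Z(v^s)+Jv^s=J\bar v+\big[Z(\bar v)-Z(v^s)-J(\bar v-v^s)\big]+(z^*-\bar z)+\epsilon .
\]
This projection is nonexpansive and fixes $J\bar v$. It is unchanged if we first apply the orthogonal projection $\Pi$ on $J\mathcal V$. By \eqref{eq:rem} and \eqref{eq:emp},
\[
c\|v^{s+1}-\bar v\|\le C\delta\|v^s-\bar v\|+CK^{-\alpha}+\|\Pi\epsilon\|_m .
\]
Take $\delta\le c/(2C)$. After $S$ steps,
\[
\|v^S-\bar v\|\le C\big(m^{-1}+K^{-\alpha}+\|\Pi\epsilon\|_m\big).
\]

\emph{Step 4: the risk.} The projection $\Pi$ is independent of the noise in the second half, so $\E\|\Pi\epsilon\|_m^2\le CK/m$. Truncation does not increase the error, and so, pointwise,
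\[
|\hat z-z^*|\le C|v^S-\bar v|+CK^{-\alpha}.
\]
Each term of $|v^S-\bar v|$ depends on at most one covariate. Integrating against $\pi$, and noting that $B\ge1$, gives
\[
\E\|\hat z-z^*\|_\pi^2\le CB\big(K^{-2\alpha}+K/m\big)\le CB\,m^{-2\alpha/(2\alpha+1)} .
\]
This proves the theorem. \qed

\section{Lower Bounds and Monotone Expanders}

\subsection*{Proof of Theorem~\ref{thm:lower}}

Fix $z^\circ\in\cZ(L/2,2\kappa)$. Multiplication by a product $\phi$ of functions of single covariates does not increase any multilinear rank. By Weyl's inequality for singular values, $z^\circ\phi\in\cZ$ whenever $\|\phi-1\|_{C^\alpha}$ is below a small constant. Since $z^\circ$ is continuous and nonzero, $|z^\circ|\ge c$ on some box $A_1\times\dots\times A_N$.

(i) Let $M=\lceil8m^{1/(2\alpha+1)}\rceil$. Place in $A_1$ a family of $M$ disjoint smooth bumps of width $|A_1|/M$ and height $c_1M^{-\alpha}$. The Varshamov--Gilbert bound gives at least $2^{M/8}$ sums $g$ of these bumps whose mutual $L^2$ distances are of order $c_1M^{-\alpha}$. For small $c_1$ the functions $z^\circ(y)(1+g(y_1))$ lie in $\cZ$, and their mutual distances have the same order. By \eqref{eq:arc}, the Kullback--Leibler divergences between the corresponding laws of the data are at most $Cc_1^2mM^{-2\alpha}\le Cc_1^2M$. For small $c_1$, Fano's inequality \cite[Chapter~2]{Tsy} gives $\mathcal R_m(\gamma)\ge cM^{-2\alpha}$.

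(ii) Let $M=\lceil(mT^2)^{1/(2\alpha+2)}\rceil$. By Dirichlet's theorem there are integers $1\le q\le M$ and $p$ with $|q\omega_1/\omega_2-p|\le1/M$. In particular $|p|\le CM$. Put
\[
g(y)=\cos2\pi q(y_1-y_1^0)-\cos2\pi p(y_2-y^0_2),\qquad z=z^\circ\exp(c_1M^{-\alpha}g).
\]
The exponential is a product of functions of single covariates, and $\|g\|_{C^\alpha}\le CM^\alpha$. So $z\in\cZ$ for small $c_1$.

On the segment we have $|g|\le CT/M$. The divergence between the laws of the data under $z$ and $z^\circ$ is therefore at most $CmT^2M^{-2\alpha-2}\le C$.

On the other hand, the variance of $\cos2\pi q(y_1-y_1^0)$ over $A_1$ is positive for each $q\ge1$ and tends to $1/2$ as $q\to\infty$. It is thus bounded below uniformly in $q$. Integrating first in $y_1$ gives $\|z^\circ g\|_2\ge c$, and hence $\|z-z^\circ\|_2\ge cM^{-\alpha}$. Any test between two laws at divergence at most $C$ errs with probability at least $e^{-C}/4$ under one of them \cite[Theorem~2.2]{Tsy}. It follows that $\mathcal R_m(\gamma)\ge cM^{-2\alpha}$. \qed

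\subsection*{Proof of Corollary~\ref{cor:exp}}

Take $N=2$, $\gamma^0(t)=(t,\sqrt2\,t)$, $\Lambda=\beta=3$, and a fixed admissible $\eta$. For large $T$, fix a curve in $\mathcal E$, and let $\lambda=CT^{-1/2}\log^{5/2}T$ be the bound in \eqref{eq:mix}. Divide $\TT$ into $I$ equal half-open intervals. Join $i$ to $i'$ if the curve meets the product of the $i$-th and $i'$-th intervals.

Cut the curve into at most $CT$ pieces on which neither coordinate wraps around. The pairs visited by one piece form a chain that is nondecreasing in both indices. By \eqref{eq:speed}, at most $\Lambda^2+1$ of them share a row or a column. Splitting the chain by position modulo $\Lambda^2+1$ gives strictly increasing partial maps. So the graph is a union of at most $C_3T$ such maps, and we take $T=\lfloor d/C_3\rfloor$.

Identify sets of indices with unions of intervals. Let $a>0$ and $b$ be the Lebesgue measures of $A$ and $\Gamma(A)$. The curve misses $A\times\Gamma(A)^c$. By \eqref{eq:mix} and \eqref{eq:pbar},
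\[
p_0\,a(1-b)\le\lambda\sqrt{a(1-b)} .
\]
Hence $b\ge3/4$ if $a\ge4\lambda^2/p_0^2$.

The first coordinate winds around $\TT$ at least $T/\Lambda-1$ times, so the first marginal of $\mu$ has density at least $c$. Therefore
\[
ca\le\mu(A\times\Gamma(A))\le p_1ab+\lambda\sqrt{ab},
\]
which gives $b\ge c\min\{1,a/\lambda^2\}$. For $a<4\lambda^2/p_0^2$ this is at least $ca/\lambda^2$, with a smaller $c$. Finally $\lambda^{-2}\ge cd/\log^5d$. \qed

\end{document}
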